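# On the Minimax Regret of Tracking a Drifting Optimum with Colored Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how the spectrum of the data governs the regret of online stochastic optimization with time-varying distributions. The expected cost is quadratic with a known Hessian $\Sigma$, and the gradient noise is light-tailed, of least-squares type and of known level $\sigma$. The drift $\Delta$ of the optima over $T$ slots satisfies $T^{-1/2}\log^{3/2}T\ll\Delta\ll T$. For Gaussian adaptive filtering with any input covariance $\Sigma$, the minimax regret is asymptotically $3(\sigma^2g(\Sigma)/2)^{2/3}T^{1/3}\Delta^{2/3}$, up to a factor $1+\mathcal O(n_e^{-1/2})$, where $n_e$ is an effective dimension. The number $g(\Sigma)$ is the value of a linear program for the group delay of an analog low-pass filter. The program is solved in high dimension for eigenvalues $\lambda_i\propto i^{-\alpha}$, $0<\alpha<2$, and a sharp transition appears at the $1/f$ spectrum: abrupt changes raise the leading constant if and only if $\alpha<1$. For some two-level spectra, drift on two time scales is harder than any sequence of equal, evenly spaced jumps. The algorithm that attains the bound does not know $\Delta$, but it is not computationally efficient.**

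***Index Terms*— Stochastic optimization, time-varying distributions, dynamic regret, adaptive filtering, minimax theory, network synthesis**

## I. Introduction

Many tasks in learning and signal processing require minimizing an expected cost whose distribution changes while samples arrive. Cao, Zhang and Poor [1] measured this change by the *drift* $\Delta(T)$, the length of the path of the optimal points. They proved that projected stochastic gradient descent has regret $\mathcal O(\sqrt{T\Delta(T)})$ when its step size is tuned to the drift. Their running example is the LMS filter with Gaussian input of covariance $\Sigma$.

That example raises a more basic question. For a given input spectrum, what is the least regret that any adaptive filter can guarantee, and what kind of drift forces it? A drift budget may be spent on steady motion, on rare jumps, or on any mixture of the two. With colored input, each eigenmode also has its own time scale, and all modes draw on the same budget.

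We answer the question for every spectrum of large effective dimension. The results concern quadratic expected costs with known $\Sigma$ and $\sigma$, and drifts with $T^{-1/2}\log^{3/2}T\ll\Delta\ll T$.

1. The leading constant of the minimax regret is determined by one functional $g(\Sigma)$ (Theorems 1 and 2). The lower bound holds for Gaussian data in every dimension. The upper bound exceeds it by a factor that tends to one with the effective dimension, uniformly over spectra.
2. The search for the worst timing of the drift is nonconvex, but we show that it is equivalent to a linear program. A timing corresponds to an LC ladder network, and the regret that it forces is determined by the group delay of that network (Lemma 1).
3. The worst timing changes qualitatively with the spectrum (Theorem 3). Power-law spectra undergo a transition at $1/f$, and some spectra call for jumps on more than one time scale.

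### A. Related Work

Dynamic regret in terms of path length originates in [2], and its optimal order for convex losses was obtained in [3]. Variation budgets on the losses were studied in [4]. With curvature, the order improves to $T^{1/3}\Delta^{2/3}$ up to logarithmic factors, both for noisy scalar sequences [5] and for exp-concave losses [6]. The dependence on the dimension was improved in [7], [8] and was settled up to logarithms in [9]. These results give worst-case orders over a class of losses. They do not give the leading constant for a given spectrum, on which the phenomena above depend.

Classical tracking analysis [10], [11] instead takes the optimum to be a random walk, and the square root of the input covariance already appears there. Exact minimax constants over ellipsoids go back to Pinsker [12]. A drift constraint is not an ellipsoid, and linear estimators miss even the optimal order under it [13].

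Our proofs use several known ideas. The Gaussian priors follow [12] and the relation between causal estimation error and information [14]. Extremal problems for strings of given mass and length were introduced by Krein [15]. The ladder synthesis is Darlington's [16], and the contour integral in Lemma 3 is a gain–phase relation of Bode's type [17]. Trace formulas and periodic extremizers for eigenvalue sums appear in [18], [19], and superposition of arcsine laws is standard in potential theory [20]. Exponential weighting is treated in [21].

Section II presents the algorithm and the two regret bounds. Section III evaluates the constant, and Section IV concludes the paper.

## II. Online Stochastic Optimization with Colored Data

### A. Problem Formulation

In slot $t$, the learner selects $x_t\in\mathcal X\subset\mathbb R^n$ and then observes $\theta_t\sim\mathcal P_t$. The samples are independent, and the distributions are unknown and fixed in advance. The cost $f(x,\theta)$ is known and differentiable in $x$. Put $F_t(x)=\mathbb E f(x,\theta_t)$ and $\|x\|_\Sigma^2=x^{\mathsf T}\Sigma x$.

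*Assumption 1:* $\mathcal X$ is closed and convex with nonempty interior, and $\|x\|_2\le R$ on $\mathcal X$.

*Assumption 2:* $F_t(x)-F_t(x_t^*)=\|x-x_t^*\|_\Sigma^2$ for some $x_t^*\in\mathcal X$. The matrix $\Sigma$ is known and has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$.

*Assumption 3:* There are known constants $\sigma>0$ and $H\ge1$ with the following property. For $x\in\mathcal X$ and $\|v\|_\Sigma=1$, let $Z=\frac12v^{\mathsf T}\nabla_x f(x,\theta_t)$ and $\varsigma^2=\sigma^2+H\|x-x_t^*\|_\Sigma^2$. Then
$$\mathbb EZ=v^{\mathsf T}\Sigma(x-x_t^*),\qquad \operatorname{Var}Z\le\varsigma^2,\qquad \mathbb E e^{|Z|/(H\varsigma)}\le2 .$$

**Example.** In adaptive filtering [1], $\theta_t=(d_t,u_t)$ and $f(x,d,u)=(d-x^{\mathsf T}u)^2$, where
$$d_t=u_t^{\mathsf T}x_t^*+e_t,\qquad u_t\sim\mathcal N(0,\Sigma),\qquad e_t\sim\mathcal N(0,\sigma^2),\tag{1}$$
and $u_t,e_t$ are independent. Assumption 2 clearly holds. The variable $Z$ is a product of two centered jointly Gaussian variables with variances $\sigma^2+\|x-x_t^*\|_\Sigma^2$ and $1$. Hence $\operatorname{Var}Z\le\sigma^2+2\|x-x_t^*\|^2_\Sigma$ and $\mathbb Ee^{|Z|/(3\varsigma)}\le\sqrt3$, so Assumption 3 holds with $H=3$.

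### B. Algorithm and Performance Metric

The regret and the drift are
$$\operatorname{Reg}(T)=\sum_{t=1}^T\mathbb E\|x_t-x_t^*\|_\Sigma^2,\qquad \Delta(T)=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|_2 .$$
Let $\operatorname{Reg}^*(T,\Delta)$ be the minimax regret in model (1) over all paths in $\mathcal X$ with $\Delta(T)\le\Delta$. The competing algorithms may be randomized and may know $\Delta$.

Define the effective dimension $n_e=\operatorname{tr}\Sigma^{1/2}/\sqrt{\lambda_1}$ and the nonincreasing functions
$$\Phi(\mu)=(\mu-1-\log\mu)\mathbf 1\{\mu\le1\},\qquad \varphi(\omega)=\sum_{i=1}^n\Phi(\omega^2/\lambda_i).$$

*Definition 1:* A nonconstant real polynomial $a$ is *admissible* if its zeros lie in $\operatorname{Re}s<0$ and $|a(\mathrm i\omega)|\ge a(0)=1$ for all real $\omega$. Let $\beta_a(\omega)=\arg a(\mathrm i\omega)$ be its continuous phase, with $\beta_a(0)=0$. We set
$$J(a)=\frac1\pi\int_0^\infty\varphi(\omega)\beta_a'(\omega)\,d\omega,\qquad g(\Sigma)=\sup_{a\text{ admissible}}\frac{J(a)}{a'(0)} .\tag{2}$$

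Thus $1/a$ is a stable all-pole filter whose gain peaks at frequency zero. Its group delay is $\beta_a'>0$, and $\beta_a'(0)=a'(0)$.

The quantities $J(a)$, $a'(0)$ and $\log|a(\mathrm i\omega)|$ are additive over the real irreducible factors of $a$, each normalized to equal $1$ at $0$. So (2) is a semi-infinite linear program in the multiplicities of these factors. Nonnegative real multiplicities give the same supremum: one adds a small multiplicity of $1+s$ to create slack, approximates by rationals, and clears denominators.

Taking $a=1+\epsilon s$ with $\epsilon\to0$ gives
$$g(\Sigma)\ge\frac1\pi\int_0^\infty\varphi(\omega)\,d\omega=\frac4{3\pi}\operatorname{tr}\Sigma^{1/2}.\tag{3}$$
Theorem 3(a), whose proof does not use the regret bounds, shows that $g=g(\Sigma)$ is finite.

In the algorithm and in the proofs of this section, we take $\Sigma$ diagonal and $\sigma=1$. This is achieved by rotating, dividing $x$ by $\sigma$, and dividing $f$ by $\sigma^2$. All projections are in the norm $\|\cdot\|_\Sigma$. The algorithm has three components.

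*1) Pilot.* For a window length $m$, let $z_t$ be a fixed point of $\mathcal X$ if $t\le m$. Otherwise, let $z_t$ be the projection of $\frac1m\sum_{s=t-m}^{t-1}y_s$ onto $\mathcal X$. Here
$$y_t=z_t-\tfrac12\Sigma^{-1}\nabla_xf(z_t,\theta_t)$$
is a conditionally unbiased observation of $x_t^*$.

*2) Filters.* For $D\in\{j/T:1\le j\le\lceil2RT^2\rceil\}$, put
$$B=(g/2)^{2/3}T^{1/3}D^{2/3},\qquad b=B/D,\qquad \delta^2=B/(n_e\lambda_1T).$$
A *clock* is a sequence $0=V_1\le\dots\le V_T\le D$ with increments at most $2R$. It is a guess of the cumulative drift.

Monotone functions with values in $[0,1]$ have $\epsilon$-entropy at most $C/\epsilon$ in $L^2$ of any probability measure, with $C$ universal [22, Thm. 2.7.5]. Hence there is a set $\mathcal V_D$ of clocks that approximates every clock within root-mean-square error $\delta$ and, by (3), satisfies
$$\log|\mathcal V_D|\le \frac{2CD}{\delta}=\frac{4CB\sqrt{n_e\lambda_1}}{g}\le \frac{3\pi CB}{\sqrt{n_e}}.\tag{4}$$

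For $V\in\mathcal V_D$, define the $T\times T$ matrices
$$K_{st}=\frac1m+\frac{\min(V_s,V_t)}b,\qquad Q_i=\big[\max(I,\lambda_iK)\big]^{-1},$$
where the maximum acts on eigenvalues. Factor $Q_i=A_i^{\mathsf T}\operatorname{diag}(\kappa_{i1},\dots,\kappa_{iT})A_i$ with $A_i$ unit lower triangular. Writing $y^{(i)}\in\mathbb R^T$ for the sequence of $i$th coordinates, the filter predicts
$$\hat x^{(i)}=(I-A_i)y^{(i)} .\tag{5}$$
Thus $\hat x_t$ depends only on $y_1,\dots,y_{t-1}$.

*3) Aggregation.* Given candidates $v_t^j\in\mathcal X$, prior weights $\pi_j$ and a radius $r\ge1$, let $\eta=c_H/r^2$, with $c_H$ as in Lemma 2 below. The aggregate is $\bar x_t=\sum_jp_t^jv_t^j$, where
$$p_t^j\propto\pi_je^{-\eta\sum_{s<t}l_s^j},\qquad l_t^j=\nabla_xf(\bar x_t,\theta_t)^{\mathsf T}(v_t^j-\bar x_t)+\|v_t^j-\bar x_t\|_\Sigma^2 .$$

**Algorithm 1** Aggregation over clocks

```
for t = 1, ..., T do
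    for m = 1, ..., T do
        Compute the pilot z_t and the prediction (5) for every (D, V).
        Project each prediction onto {x in X : ||x - z_t||_Σ ≤ 1}.
        Aggregate with r = 2 (prior: D uniform, then V uniform).
    end for
    Aggregate the T results with r = max(1, 2R√λ_1) and uniform prior.
    Play this aggregate, observe θ_t, and update all components.
end for
```

### C. Performance Analysis

We fix $\mathcal X,\Sigma,\sigma,H$ and let $T\to\infty$, with a budget $\Delta=\Delta_T$ such that
$$\Delta/T\to0,\qquad W/\log T\to\infty,\qquad\text{where } W=T^{1/3}\Delta^{2/3}.\tag{6}$$
Implied constants in the proofs may depend on the fixed quantities, but not on the distributions.

*Definition 2:* A *string* consists of masses $h_1,\dots,h_N>0$ and gaps $\ell_0,\dots,\ell_N>0$. Its frequencies $\omega_1<\dots<\omega_N$ are the square roots of the eigenvalues of the form
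$$\sum_{j=0}^N\frac{(v_{j+1}-v_j)^2}{\ell_j},\qquad v_0=v_{N+1}=0,\tag{7}$$
relative to $\sum_jh_jv_j^2$. We write $M=\sum h_j$, $L=\sum\ell_j$, $S=\sqrt{ML}$ and $\Psi=\sum_j\varphi(\omega_j)$.

Masses will represent the periods in which the optimum rests, and gaps will represent its moves. The next two lemmas are proved in the Appendix.

*Lemma 1:* Every string satisfies $\Psi\le gS+\frac32\varphi(1/S)$. Conversely, for every $g'<g$ there is a string with $\Psi>g'S$.

*Lemma 2:* There is $c_H>0$, depending only on $H$, such that the following holds. Suppose that the candidates $v_t^j$ depend only on past samples. Call slot $t$ *bad* if $\max_j\|v_t^j-x_t^*\|_\Sigma>r$. Then, for every $j$,
$$\sum_t\mathbb E\|\bar x_t-x_t^*\|_\Sigma^2\le\sum_t\mathbb E\|v_t^j-x_t^*\|_\Sigma^2+\frac{r^2}{c_H}\log\frac1{\pi_j}+\mathcal O\big(\mathbb E\,\#\{\text{bad slots}\}\big).$$

*Theorem 1:* Under Assumptions 1–3 and (6), Algorithm 1 satisfies
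$$\operatorname{Reg}(T)\le\Big(1+\frac{C_H}{\sqrt{n_e}}+o(1)\Big)\,3\Big(\frac{\sigma^2g(\Sigma)}2\Big)^{2/3}T^{1/3}\Delta^{2/3},$$
uniformly over all problems with $\Delta(T)\le\Delta$. The constant $C_H$ depends only on $H$.

*Proof:* Let $D$ be the smallest grid value that is at least $\Delta$. By (6), $D/\Delta\to1$ and $b\to\infty$. Let $V_t^*$ be the true drift up to slot $t$, and choose $V\in\mathcal V_D$ with $\sum_t(V_t-V_t^*)^2\le T\delta^2$. We analyze the filter $(D,V)$ for a suitable $m$.

*Step 1: the pilot.* By Assumption 3, the errors $\xi_t=y_t-x_t^*$ are martingale differences with uniformly sub-exponential conditional tails, and
$$\lambda_i\mathbb E\xi_{t,i}^2\le1+H\,\mathbb E\|z_t-x_t^*\|_\Sigma^2 .$$
Put $\epsilon_t=V_t^*-V_{t-m}^*$ for $t>m$, and $\epsilon_t=1$ otherwise. For $t>m$,
$$\|z_t-x_t^*\|_\Sigma\le\Big\|\frac1m\sum_{s=t-m}^{t-1}\xi_s\Big\|_\Sigma+\sqrt{\lambda_1}\min(\epsilon_t,2R).$$
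Orthogonality and Bernstein's inequality give constants $C',c>0$, independent of $m$ and $T$, such that for all $t$,
$$\lambda_i\mathbb E\xi_{t,i}^2\le1+\frac{C'}m+C'\epsilon_t,\qquad \mathbb P(\|z_t-x_t^*\|_\Sigma>1)\le C'(e^{-cm}+\epsilon_t).\tag{8}$$
Take $m=\lceil c^{-1}\log(T/\Delta)\rceil$. Then $m\to\infty$, $m=\mathcal O(\log T)$ and $m\Delta/W=m(\Delta/T)^{1/3}\to0$. Hence
$$\sum_t(e^{-cm}+\epsilon_t)\le\Delta+m(1+\Delta)=o(W).\tag{9}$$

*Step 2: an error identity.* We have $\hat x^{(i)}-x^{*(i)}=-A_ix^{*(i)}+(I-A_i)\xi^{(i)}$, and $x^*$ is deterministic. Therefore
$$\sum_t\kappa_{it}\,\mathbb E(\hat x_{t,i}-x_{t,i}^*)^2=x^{*(i)\mathsf T}Q_ix^{*(i)}+\sum_t\big((Q_i)_{tt}-\kappa_{it}\big)\mathbb E\xi_{t,i}^2 .$$
The coefficients $(Q_i)_{tt}-\kappa_{it}$ lie in $[0,1]$. Since $\kappa\ge1+\log\kappa$, their sum is at most
$$\operatorname{tr}Q_i-T-\log\det Q_i=\operatorname{tr}\Phi(Q_i).$$
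Multiplying by $\lambda_i$, summing over $i$, and using (8) and (9), we obtain
$$\Big(\min_{i,t}\kappa_{it}\Big)\sum_t\mathbb E\|\hat x_t-x_t^*\|_\Sigma^2\le\sum_i\lambda_ix^{*(i)\mathsf T}Q_ix^{*(i)}+(1+o(1))\sum_i\operatorname{tr}\Phi(Q_i)+o(W).\tag{10}$$

*Step 3: the bias.* Write $K=UU^{\mathsf T}$ with $U_{ts}=\sqrt{k_s}\,\mathbf 1\{s\le t\}$, where $k_1=1/m$ and $k_s=(V_s-V_{s-1})/b$ for $s\ge2$.

Let $\Gamma$ be the arc-length parametrization of the polygon through the optima, held constant after its end. Then $x_t^*=\Gamma(V_t^*)$. Put $\tilde x_t=\Gamma(V_t)$. Since $\Gamma$ is 1-Lipschitz, we can write $\tilde x^{(i)}=Uw_i$ with
$$\sum_i\|w_i\|_2^2\le mR^2+bD=mR^2+B,\qquad \sum_t\|\tilde x_t-x_t^*\|_2^2\le T\delta^2 .$$
The definition of $Q_i$ gives $\lambda_iU^{\mathsf T}Q_iU\preceq I$ and $Q_i\preceq I$. By the triangle inequality,
$$\Big(\sum_i\lambda_ix^{*(i)\mathsf T}Q_ix^{*(i)}\Big)^{1/2}\le\sqrt{mR^2+B}+\sqrt{B/n_e}.\tag{11}$$

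*Step 4: the variance.* We have $\sum_i\operatorname{tr}\Phi(Q_i)=\sum_j\varphi(\sqrt{\mu_j})$, where the $\mu_j$ are the reciprocals of the nonzero eigenvalues of $K$.

Let $\bar V_1<\dots<\bar V_N$ be the distinct values of $V$, with multiplicities $h_j$. Inverting the random-walk covariance $1/m+\min(\bar V_j,\bar V_k)/b$ shows that the $\mu_j$ are the eigenvalues of
$$mv_1^2+\sum_{j<N}\frac{b\,(v_{j+1}-v_j)^2}{\bar V_{j+1}-\bar V_j}$$
relative to $\sum h_jv_j^2$. Imposing $v_1=v_N=0$ leaves a string, possibly empty, with $M\le T$ and $L\le D/b$.

By interlacing, $\sum_j\varphi(\sqrt{\mu_j})$ exceeds the value $\Psi$ of this string by at most $2\varphi((\operatorname{tr}K)^{-1/2})=\mathcal O(\log T)$. Lemma 1 now gives
$$\sum_i\operatorname{tr}\Phi(Q_i)\le g\sqrt{TD/b}+\mathcal O(\log T)=2B+o(W).\tag{12}$$

*Step 5: the weights.* If $w_t=1$ and $w_s=0$ for $s>t$, the factorization of $Q_i$ gives
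$$1/\kappa_{it}\le w^{\mathsf T}Q_i^{-1}w\le\|w\|_2^2+\lambda_i\|U^{\mathsf T}w\|_2^2 .$$
Fix an integer $q\ge1$. Take $w_s=-1/q$ for $\max(1,t-q)\le s<t$, and $w_s=0$ for smaller $s$. The tail sums of $w$ lie in $[0,1]$, and at most $q$ of them are nonzero. Thus
$$1/\kappa_{it}\le1+1/q+\lambda_1q\max(1/m,2R/b).$$
Since $m,b\to\infty$ and $q$ is arbitrary, $\min\kappa_{it}\ge1-o(1)$. By (10)–(12), the total error of the filter is at most
$$\big[(1+n_e^{-1/2})^2+2+o(1)\big]B.$$

*Step 6: aggregation.* If $\|z_t-x_t^*\|_\Sigma\le1$, the projection in Algorithm 1 does not increase the error, and the slot is not bad for $r=2$. By (8) and (9), the remaining slots contribute $o(W)$.

By Lemma 2 and (4), the inner aggregation adds at most $12\pi CB/(c_H\sqrt{n_e})+o(W)$. The outer aggregation has no bad slots and adds $\mathcal O(\log T)$. Since $n_e\ge1$, the theorem follows. ■

*Theorem 2:* In model (1), under Assumption 1 and (6), for every $\Sigma\succ0$,
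$$\operatorname{Reg}^*(T,\Delta)\ge(1-o(1))\,3\Big(\frac{\sigma^2g(\Sigma)}2\Big)^{2/3}T^{1/3}\Delta^{2/3}.$$

*Proof:* After a translation, $0$ is interior to $\mathcal X$. Fix a string with $\Psi>0$. Let $\mathbf h=\operatorname{diag}(h_j)$, and write the matrix of (7) as $\mathbf h^{1/2}\Lambda\mathbf h^{1/2}$. Then $\Lambda$ has eigenvalues $\omega_j^2$. Put $C_i=(\Lambda^{-1}-I/\lambda_i)_+$.

Draw $\zeta_1,\dots,\zeta_N\in\mathbb R^n$ with independent coordinate sequences $\zeta^{(i)}\sim\mathcal N(0,\mathbf h^{-1/2}C_i\mathbf h^{-1/2})$, and set $\zeta_0=\zeta_{N+1}=0$. Then
$$\mathcal E:=\mathbb E\sum_{j=0}^N\frac{\|\zeta_{j+1}-\zeta_j\|_2^2}{\ell_j}=\sum_{i,j}\Big(1-\frac{\omega_j^2}{\lambda_i}\Big)_+,\qquad \sum_i\log\det(I+\lambda_iC_i)=\Psi+\mathcal E .$$
By Cauchy–Schwarz, $\mathbb E\sum_j\|\zeta_{j+1}-\zeta_j\|_2\le\sqrt{L\mathcal E}$.

*One epoch.* For large $k$, let the optimum rest at $\zeta_j/\sqrt k$ for $\lceil kh_j\rceil$ slots, successively for $j=1,\dots,N$. Write $x_t^*=G_tw$, with $w$ standard normal and $G_t$ deterministic. The posterior covariance of $w$ before slot $t$ is
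$$\Big(I+\sum_{s<t}G_s^{\mathsf T}u_su_s^{\mathsf T}G_s\Big)^{-1}.$$
By operator convexity of the inverse, its mean dominates $P_t^{-1}$, where $P_t=I+\sum_{s<t}G_s^{\mathsf T}\Sigma G_s$. So every algorithm satisfies
$$\mathbb E\|x_t-x_t^*\|_\Sigma^2\ge\operatorname{tr}\big(P_t^{-1}(P_{t+1}-P_t)\big)\ge\log\det P_{t+1}-\log\det P_t .$$
Since $\lceil kh_j\rceil/k\ge h_j$, the sum over the epoch is at least $\sum_i\log\det(I+\lambda_iC_i)=\Psi+\mathcal E$.

Now replace the path of the epoch by $0$ whenever it leaves $\mathcal X$. This event has probability $\mathcal O(e^{-ck})$ for some $c>0$. By Cauchy–Schwarz, it carried expected loss $\mathcal O(ke^{-ck/2})$. The Bayes regret of the modified epoch is therefore at least $\Psi+\mathcal E-o(1)$ as $k\to\infty$.

*Many epochs.* Fix $\epsilon>0$ and concatenate
$$N_T=\Big\lfloor\Big(\frac{T\Delta^2}{(1+\epsilon)^2ML\mathcal E}\Big)^{1/3}\Big\rfloor$$
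independent modified epochs, with $k=(T/N_T-N)/M\to\infty$. Keep the optimum constant in any remaining slots. Data from earlier epochs are independent of the current epoch, so the lower bounds add.

The drift is at most $k^{-1/2}$ times a sum of $N_T$ independent copies of $\sum_j\|\zeta_{j+1}-\zeta_j\|_2$. This bound has mean at most
$$N_T\sqrt{L\mathcal E/k}=(1+o(1))\,\Delta/(1+\epsilon).$$
By Chernoff's inequality and (6), the drift exceeds $\Delta$ with probability at most $e^{-c'N_T}=o(1/T)$. The loss is always $\mathcal O(T)$, so these paths contribute $o(1)$. Consequently,
$$\liminf_{T\to\infty}\frac{\operatorname{Reg}^*(T,\Delta)}W\ge\frac{\Psi+\mathcal E}{((1+\epsilon)^2S^2\mathcal E)^{1/3}}\ge3\Big(\frac{\Psi}{2(1+\epsilon)S}\Big)^{2/3}.$$
The last step is the AM–GM inequality for $\Psi/2,\Psi/2,\mathcal E$. Let $\epsilon\to0$ and apply the second part of Lemma 1. ■

*Corollary 1:* In model (1), under Assumption 1 and (6), every limit point of
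$$\frac{\operatorname{Reg}^*(T,\Delta)}{3(\sigma^2g(\Sigma)/2)^{2/3}\,T^{1/3}\Delta^{2/3}}$$
lies in $[1,\,1+C_0/\sqrt{n_e}]$, where $C_0$ is universal.

## III. Evaluation of the Constant

A *uniform* string has equal masses and equal gaps. In the proof of Theorem 2, it generates evenly spaced jumps. With $N$ unit masses and gaps $4/\Omega^2$, its frequencies are $\Omega\sin\frac{j\pi}{2N+2}$. As $N\to\infty$, its ratio $\Psi/S$ tends to
$$\psi(\Omega)=\frac\Omega\pi\int_0^{\pi/2}\varphi(\Omega\sin\vartheta)\,d\vartheta .$$
Letting $\Omega\to\infty$ makes the jumps small and dense, which corresponds to steady drift.

Write $\psi_1$ for $\psi$ in the case $n=1$, $\lambda_1=1$. Then $\psi(\Omega)=\sum_i\sqrt{\lambda_i}\,\psi_1(\Omega/\sqrt{\lambda_i})$. Put $\gamma_0=\sup\psi_1$.

*Theorem 3:*

(a) For every $\Sigma\succ0$,
$$\frac4{3\pi}\operatorname{tr}\Sigma^{1/2}=\psi(\infty)\le\sup\psi\le g(\Sigma)\le\gamma_0\operatorname{tr}\Sigma^{1/2},$$
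where $4/(3\pi)\approx0.4244$ and $\gamma_0\approx0.4768$. If $\lambda_1\le\frac32\lambda_n$, then $g(\Sigma)=\sup\psi$.

(b) Let $\lambda_i\propto i^{-\alpha}$ with $0<\alpha<2$. As $n\to\infty$, the ratio $g(\Sigma)/\operatorname{tr}\Sigma^{1/2}$ converges to
$$\gamma_\alpha=\sup_{\Omega>0}\Big(1-\frac\alpha2\Big)\int_0^1u^{-\alpha/2}\,\psi_1(\Omega u^{\alpha/2})\,du .$$
If $\alpha\ge1$, then $\gamma_\alpha=4/(3\pi)$. If $\alpha<1$, then $\gamma_\alpha>4/(3\pi)$, and the supremum is attained at a finite $\Omega$.

(c) Let $\Sigma$ have $k$ eigenvalues equal to $r^2$ and $10rk$ eigenvalues equal to $1$. For all sufficiently large integers $r$ and all $k\ge1$, we have $g(\Sigma)\ge1.004\sup\psi$.

The proof expands $\varphi$ in the functions
$$\chi_\nu(\omega)=\frac2\nu\Big(1-\sqrt{(1-\nu^2/\omega^2)_+}\Big),\qquad\nu>0 .$$

*Lemma 3:* For admissible $a$, the function
$$I_a(\nu)=\frac1{\pi a'(0)}\int_0^\infty\chi_\nu(\omega)\beta_a'(\omega)\,d\omega$$
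takes values in $[0,1]$, and $\nu I_a(\nu)$ is nondecreasing.

*Proof:* Nonnegativity and monotonicity hold because $\beta_a'>0$ and $\nu\chi_\nu$ is nonnegative and nondecreasing in $\nu$.

The function $G(s)=\log a(s)/\sqrt{1+s^2/\nu^2}$ is analytic in $\operatorname{Re}s>0$ and near $0$, with $G(0)=0$ and $G'(0)=a'(0)$. Integrate $G(s)/s^2$ around the right half-plane, with an indentation at $0$. The singularities at $\pm\mathrm i\nu$ are integrable, and the large arc contributes nothing. Cauchy's theorem gives
$$a'(0)=\frac2\pi\int_0^\nu\frac{\nu\log|a(\mathrm i\omega)|}{\omega^2\sqrt{\nu^2-\omega^2}}\,d\omega+\frac2\pi\int_\nu^\infty\frac{\nu\,\beta_a(\omega)}{\omega^2\sqrt{\omega^2-\nu^2}}\,d\omega .$$
The first term is nonnegative. The second equals $-\frac1\pi\int\chi_\nu'\beta_a\,d\omega=a'(0)I_a(\nu)$. Hence $I_a\le1$. ■

*Proof of Theorem 3:* Define
$$\rho_1(\nu)=\frac2\pi\int_0^{\min(\nu,1)}\frac{1-3u^2}{\sqrt{\nu^2-u^2}}\,du,\qquad \rho(\nu)=\sum_i\rho_1(\nu/\sqrt{\lambda_i}).$$
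For $\nu\le1$, we have $\rho_1(\nu)=1-\frac32\nu^2$. For $\nu>1$, integration by parts gives
$$\rho_1(\nu)=-\frac2\pi\int_0^1\frac{u^2(1-u^2)}{(\nu^2-u^2)^{3/2}}\,du<0 .$$
Thus $\rho_1$ is bounded, decays as $\nu^{-3}$, and changes sign only at $\nu_1=\sqrt{2/3}$. Exchanging the integrals over a bounded range of $\nu$, and using $\int_0^1(1-3u^2)\,du=0$, we find
$$\int_0^\infty\rho_1\,d\nu=-\frac2\pi\int_0^1(1-3u^2)\log u\,du=\frac4{3\pi},\qquad\int_0^\infty\nu\rho_1\,d\nu=0.\tag{13}$$

The identity $\int_u^\omega\nu\,[(\omega^2-\nu^2)(\nu^2-u^2)]^{-1/2}d\nu=\pi/2$ gives
$$-\int_0^\omega\rho_1(\nu)\chi_\nu'(\omega)\,d\nu=\frac2{\omega^2}\int_0^{\min(\omega,1)}(1-3u^2)\,du=-\frac d{d\omega}\Phi(\omega^2).$$
Integrating from $\omega$ to $\infty$ and rescaling yields $\varphi=\int\rho(\nu)\chi_\nu\,d\nu$.

We also have $\frac\Omega\pi\int_0^{\pi/2}\chi_\nu(\Omega\sin\vartheta)\,d\vartheta=\min(1,\Omega/\nu)$. This is immediate for $\nu\ge\Omega$. For $\nu<\Omega$, it follows from
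$$\frac1\pi\int_{\nu^2}^{\Omega^2}\frac{1-\nu^2/t}{\sqrt{(t-\nu^2)(\Omega^2-t)}}\,dt=1-\frac\nu\Omega .$$
By Fubini's theorem,
$$g(\Sigma)=\sup_a\int_0^\infty\rho\,I_a\,d\nu,\qquad \psi(\Omega)=\int_0^\infty\rho(\nu)\min(1,\Omega/\nu)\,d\nu .\tag{14}$$

We will use the following comparison. Suppose that an integrable function $\bar\rho$ is nonnegative before some point $\nu_0$ and nonpositive after it. Given $a$, put $\Omega=\nu_0I_a(\nu_0)\le\nu_0$. By Lemma 3, $I_a(\nu)\le\min(1,\Omega/\nu)$ for $\nu\le\nu_0$, and the reverse inequality holds for $\nu\ge\nu_0$. Hence
$$\int\bar\rho\,I_a\,d\nu\le\sup_{0<\Omega\le\nu_0}\int\bar\rho(\nu)\min(1,\Omega/\nu)\,d\nu .\tag{15}$$

*(a)* The value of $\psi(\infty)$ follows from (13) and (14). Lemma 1, applied to long uniform strings, gives $\sup\psi\le g$.

If $\lambda_1\le\frac32\lambda_n$, then $\rho$ decreases on $(0,\sqrt{\lambda_n}]$, and all its terms are nonpositive afterwards. So (15) gives $g=\sup\psi$. In particular, for a single unit eigenvalue,
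$$g=\gamma_0=\max_{0<\Omega\le\nu_1}\frac\Omega2\Big(\frac{\Omega^2}2-1-2\log\frac\Omega2\Big)\approx0.4768 .$$
By (2), $g$ is subadditive over the eigenvalues, and $g(c\Sigma)=\sqrt c\,g(\Sigma)$. This proves the upper bound for general $\Sigma$.

*(b)* Normalize $\lambda_i=(i/n)^{-\alpha}$ and put $p=2/\alpha>1$. The map $u\mapsto\rho_1(\,\cdot\,u^{\alpha/2})$ is continuous from $(0,1]$ to $L^1(0,\infty)$. Its norm is proportional to $u^{-\alpha/2}$, which is monotone and integrable. Its Riemann sums therefore converge, and $\rho/\operatorname{tr}\Sigma^{1/2}$ tends in $L^1$ to
$$\bar\rho(\nu)=\Big(1-\frac\alpha2\Big)\int_0^1\rho_1(\nu u^{\alpha/2})\,du=(p-1)\,\nu^{-p}\int_0^\nu y^{p-1}\rho_1(y)\,dy .$$
As a function of $\nu$, the last integral rises from $0$ until $\nu_1$ and then decreases. By (13), its limit is
$$\int_0^\infty\big(y^{p-2}-\nu_1^{p-2}\big)\,y\,\rho_1(y)\,dy .$$
This limit is nonnegative if $p\le2$. It is negative, possibly $-\infty$, if $p>2$.

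Since $0\le I_a\le1$, convergence in $L^1$ lets us pass to the limit in both parts of (14), uniformly in $a$ and $\Omega$.

If $\alpha\ge1$, then $\bar\rho\ge0$, so $\int\bar\rho I_a\le\int\bar\rho=4/(3\pi)$. This matches the lower bound in (a).

If $\alpha<1$, then $\bar\rho$ changes sign exactly once, at some $\nu_0$. Inequality (15) and $g\ge\sup\psi$ identify the limit as $\gamma_\alpha$, and show that it is attained at some $\Omega\le\nu_0$. Finally,
$$\gamma_\alpha-\frac4{3\pi}\ge-\int_{\nu_0}^\infty\bar\rho(\nu)\Big(1-\frac{\nu_0}\nu\Big)d\nu>0 .$$

*(c)* Here $\psi(\Omega)/(10rk)=\psi_1(\Omega)+\frac1{10}\psi_1(\Omega/r)$. Consider $\Omega\le\sqrt r$ and $\Omega\ge\sqrt r$ separately, using $\psi_1(0+)=0$. As $r\to\infty$, the supremum of this expression tends to
$$\max\Big(\gamma_0,\ \frac4{3\pi}+\frac{\gamma_0}{10}\Big)=\gamma_0 .$$

Split $\varphi=\varphi^{(1)}+\varphi^{(2)}$ according to the eigenvalues $1$ and $r^2$. Put $g_1=10rk\gamma_0$ and $g_2=g_1/10$. As $\tau\to\infty$, choose two uniform strings with $S_i\sim\tau g_i$ and $\sum_j\varphi^{(i)}(\omega_j)\sim g_iS_i$, $i=1,2$. Rescale their masses and gaps reciprocally so that both have total mass one. This does not change their frequencies.

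View the vectors in (7) as step functions on $[0,1]$ with steps of width $h_j$, each gap being attached to a breakpoint. Form a new string from the union of the two sets of breakpoints, adding the gaps at common ones. This string has $S^2=S_1^2+S_2^2$.

Every step function of either original string keeps its norm in the new string, and its form (7) does not increase. By the min–max principle, the new $j$th frequency is at most the $j$th frequency of either original string. Thus $\Psi\ge(1-o(1))\,\tau(g_1^2+g_2^2)$. Lemma 1 gives $g\ge\sqrt{g_1^2+g_2^2}=\sqrt{1.01}\,g_1$, and $\sqrt{1.01}>1.004$. ■

The function $\psi$ also bounds what regular drift can force. Comparing the sum with the integral shows that a uniform string has $\Psi\le\psi(\Omega)S+\varphi(1/S)$. If the optimum makes equal jumps at evenly spaced slots, the filter (5) with the true clock meets a uniform string in Step 4. After projection onto $\mathcal X$, and with $\sup\psi$ in place of $g$ in its tuning, its regret is at most $(3+o(1))(\sigma^2\sup\psi/2)^{2/3}W$. For the spectra in (c), every such schedule is therefore strictly easier than the worst drift.

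**Example cont'd.** Consider adaptive filtering with input eigenvalues $\lambda_i\propto i^{-\alpha}$, $0<\alpha<2$. Then $n_e\to\infty$ with $n$. Let $T\to\infty$ under (6), and then let $n\to\infty$. For $1\le\alpha<2$, Corollary 1 and Theorem 3(b) give
$$\operatorname{Reg}^*(T,\Delta)\sim\Big(\frac{12}{\pi^2}\Big)^{1/3}\big(\sigma^2\operatorname{tr}\Sigma^{1/2}\big)^{2/3}\,T^{1/3}\Delta^{2/3}.$$
Small, dense jumps already force this regret, so abrupt changes add nothing to the leading term. For $\alpha<1$, the coefficient is the strictly larger number $3(\gamma_\alpha/2)^{2/3}$. It is forced by jumps spaced at intervals of order $(T/\Delta)^{2/3}$.

## IV. Conclusion

For quadratic expected costs with a known spectrum and drifts satisfying (6), we have reduced the limit of tracking to a linear program for an analog low-pass filter. In Gaussian adaptive filtering, its value gives the minimax regret within a universal factor for every covariance, and with the exact leading constant as the effective dimension grows. The solution has a transition at the $1/f$ spectrum, and for some spectra equal, evenly spaced jumps are not the worst drift. The exact constant for bounded effective dimension remains open. So does an efficient implementation, since Algorithm 1 runs exponentially many filters.

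## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

A *ladder* is a product $\mathbf M(s)$ of gap factors $\left(\begin{smallmatrix}1&\ell s\\0&1\end{smallmatrix}\right)$ and mass factors $\left(\begin{smallmatrix}1&0\\hs&1\end{smallmatrix}\right)$ with positive parameters. Adjacent factors of the same type merge. A string gives the ladder with successive parameters $\ell_0,h_1,\ell_1,\dots,h_N,\ell_N$. Conversely, a ladder with at least four alternating factors gives a string once any mass factors at its ends are deleted. This deletion leaves the entry $\mathbf M_{12}$ unchanged.

Applying the factors to $(0,1)^{\mathsf T}$ reproduces the eigenvalue recursion of (7) with eigenvalue $-s^2$. Hence
$$\mathbf M_{12}(s)=Ls\prod_j(1+s^2/\omega_j^2).$$

*From ladders to polynomials.* Put $(a_+,a_-)^{\mathsf T}=\mathbf M(1,1)^{\mathsf T}$ and $a=(a_++a_-)/2$. Then $a(0)=1$, and $a'(0)$ is half the sum of all the parameters. The diagonal entries of $\mathbf M$ are even, the other entries are odd, and $\det\mathbf M=1$. It follows that
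$$a_+(s)a_-(-s)+a_+(-s)a_-(s)=2.\tag{16}$$
On the imaginary axis this gives $|a|^2=1+|a_+-a_-|^2/4\ge1$.

Multiplying a row or column vector by a factor adds $\ell s$ or $hs$ to one of the two ratios of its entries. By induction, $a_-/a_+$ and $\mathbf M_{11}/\mathbf M_{12}$ have positive real part for $\operatorname{Re}s>0$. Moreover,
$$\frac{2a}{\mathbf M_{12}}=\Big(1+\frac{a_-}{a_+}\Big)\Big(1+\frac{\mathbf M_{11}}{\mathbf M_{12}}\Big).$$
So $a$ has no zeros in the right half-plane and is admissible. The same identity shows that the arguments of $a$ and $\mathbf M_{12}$ differ there by at most $\pi$.

Let $N(\omega)=\#\{j:\omega_j<\omega\}$. The boundary argument of $\mathbf M_{12}$ at $\mathrm i\omega$ is $\pi/2+\pi N(\omega)$. Hence, for almost every $\omega>0$,
$$|N(\omega)-\beta_a(\omega)/\pi|\le3/2.\tag{17}$$

Now take any string, and rescale its masses and gaps reciprocally so that $M=L=S$. Then $a'(0)=S$. By Cauchy–Schwarz, each $v_j^2$ is at most $L$ times the form (7), so $\omega_1\ge1/S$. Using (17) and integrating by parts,
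$$\Psi=\int_{1/S}^\infty N(\omega)\,(-\varphi'(\omega))\,d\omega\le J(a)+\tfrac32\varphi(1/S)\le gS+\tfrac32\varphi(1/S).$$

*From polynomials to ladders.* We recall Darlington's argument [16]. Let $a$ be admissible. Spectral factorization gives a real polynomial $c$ with $c(s)c(-s)=a(s)a(-s)-1$, and necessarily $c(0)=0$. By the maximum principle, $|c/a|<1$ for $\operatorname{Re}s>0$. So $a_\pm=a\pm c$ satisfy (16) and $a_\pm(0)=1$, and $\operatorname{Re}(a_+/a_-)>0$ for $\operatorname{Re}s>0$.

Unless both polynomials are constant, (16) forces their degrees to differ. Suppose that $\deg a_+>\deg a_-$. The pole of a positive-real function at infinity is simple with a positive coefficient $\ell$, and removing it preserves a nonnegative real part. The remainder $a_+/a_--\ell s$ equals $1$ at $0$, so its real part is positive.

The pair $(a_+-\ell sa_-,\,a_-)$ therefore has the same properties and a smaller total degree. This extracts a gap factor. The opposite case extracts a mass factor. The process ends at $(1,1)$, so $a$ comes from a ladder.

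Apply this to the admissible polynomial $a^k$ with $k\ge4$. The resulting string has $S\le(M+L)/2\le ka'(0)$. By (17) and monotone convergence,
$$\frac\Psi k\ge\int_0^\infty\Big(\frac{\beta_a}\pi-\frac3{2k}\Big)_+(-\varphi')\,d\omega\longrightarrow J(a).$$
Thus $\liminf_k\Psi/S\ge J(a)/a'(0)$. Taking the supremum over $a$ completes the proof. ■

### B. Proof of Lemma 2

Let $\mathbb E_t$ denote expectation given the past. By Assumption 3 and the definition of the weights,
$$\mathbb E_tl_t^j=\|v_t^j-x_t^*\|_\Sigma^2-\|\bar x_t-x_t^*\|_\Sigma^2,\qquad \log\pi_j-\eta\sum_tl_t^j\le\sum_t\log\sum_kp_t^ke^{-\eta l_t^k}.\tag{18}$$

Consider a slot that is not bad, and put $\delta_k=\|v_t^k-\bar x_t\|_\Sigma\le2r$. Then $l_t^k=\delta_k(2Z_k+\delta_k)$, where $Z_k$ is as in Assumption 3 with $\varsigma\le r\sqrt{1+H}$. If $c_H$ is small enough, the exponential moment bound gives
$$\mathbb E_t\big[(l_t^k)^2e^{\eta|l_t^k|}\big]\le C_H'r^2\delta_k^2,$$
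with $C_H'$ depending only on $H$. Also, $\sum_kp_t^kl_t^k=\sum_kp_t^k\delta_k^2$. The inequality $e^{-x}\le1-x+\frac12x^2e^{|x|}$ yields
$$\mathbb E_t\sum_kp_t^ke^{-\eta l_t^k}\le1-\eta\Big(1-\frac{c_HC_H'}2\Big)\sum_kp_t^k\delta_k^2\le1,$$
provided that $c_H\le2/C_H'$. By Jensen's inequality, the corresponding logarithm in (18) has nonpositive conditional mean.

In a bad slot, that logarithm is at most $2\eta R\|\nabla_xf(\bar x_t,\theta_t)\|_2$, whose conditional mean is $\mathcal O(\eta)$. Taking expectations in (18) and dividing by $\eta$ proves the lemma. ■
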